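# Passive Outputs of Multi-Producer District Heating Systems without Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machado, Cucuzzella and Scherpen proved that the flow dynamics of a multi-producer district heating system are shifted passive, and that so are the temperature dynamics when the flows are frozen at equilibrium. We study their model, which has no ambient heat losses, with flows, tank volumes and temperatures evolving together. At every equilibrium at which all edges carry flow, we prove that the coupled system is globally shifted passive. For this, the flow output is given a sufficiently large weight, and the temperature output is corrected by a function of the tank volumes and saturated at an arbitrary finite level. Along trajectories the flows may stop and reverse. For outputs of this form, each of these requirements is necessary as soon as an active heat port is connected by flowing water to a stratified tank. At the same equilibria, and for temperatures in a bounded band, we also determine which corrections of the flow output, linear in the temperatures of non-port edges, allow the original temperature output to be kept.

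## 1 Introduction

District heating (DH) systems with several producers and storage tanks are operated by varying their flows. A tank can only be charged by unbalancing the streams through it, and redistributing production may reverse the flow in a meshed network. It is therefore of interest to know which passivity properties hold during such transients.

Machado, Cucuzzella and Scherpen [1] derived a thermo-hydraulic model of these systems. Building on [2], they showed that its flow dynamics are shifted passive [1, Theorem 3]. Using the ectropy [3] as a storage function, they showed the same for its thermal dynamics when flows and demands are constant [1, Theorem 4]. The hypothesis on the flows, which is motivated by time-scale separation, also freezes the volumes of the tank layers.

Related work mostly treats one of the two subsystems. Equilibrium-independent passivity of general DH hydraulics is established in [4]. Port-Hamiltonian thermal models are given in [5] with the flow as a parameter, in [6] for a tank with prescribed time-varying flows, and in [7] for transport delays under stationary hydraulics. Passivity of a pipe whose flow velocity is an input is proved in [8], and flows serve as inputs for temperature and volume regulation in [9]. Passivity of the thermal dynamics is also the subject of [10], whose text we were unable to consult. We know of no shifted passivity result for the coupled flow, volume and temperature dynamics with pump pressures and heat powers as inputs.

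**Contributions:** We remove the constant-flow hypothesis from [1, Theorem 4] at equilibria where every edge carries flow.

- Theorem 1 gives global shifted passivity of the coupled model, with a weighted flow output and a corrected, saturated temperature output.
- Theorem 2 keeps the temperature output of [1] and corrects the weighted flow output instead, using local measurements. It holds on any bounded temperature band.
- Theorems 3 and 4 are converses within these two classes of outputs. The former assumes an active heat port connected by flow to a stratified tank.

In particular, if a tank is stratified, the two outputs of [1] are not jointly passive for any weighting, even locally.

Dominating state-dependent terms by dissipation is an idea found in [11]. The converses use Carnot-like cycles, whose relation to passivity is discussed in [12].

**Notation:** The vector of ones is $\mathbf 1$, and $\mathbf 1_C$ is the indicator vector of a set $C$. We write $\mathrm{osc}_C(\psi)=\max_{i\in C}\psi_i-\min_{i\in C}\psi_i$, omitting $C$ when it contains all indices. A bar denotes an equilibrium value and a tilde the deviation from it. For $\Delta\in(0,\infty]$, $\mathrm{sat}_\Delta$ is the componentwise projection onto $[-\Delta,\Delta]$, and $\phi_\Delta(a)=\int_0^a\mathrm{sat}_\Delta(\tau)\,\mathrm d\tau$ is Huber's function.

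## 2 System Setup

We use the model of [1, Theorems 1 and 2], with unit density and specific heat. The network is a connected graph $\mathcal G=(\mathcal N,\mathcal E)$ without self-loops. Its edges are pipes (including heat exchangers), valves and pumps. Its nodes are junctions and the hot and cold layers of the tanks. The edge flows that are balanced at each junction, and at each tank as a whole, are exactly the vectors $q_{\mathrm E}=F^\top q$. Here $F$ is the fundamental loop matrix and $q$ collects the flows through the chords.

We call the elements of $\mathcal E\cup\mathcal N$ *cells*. A *link* $(j,k)$ consists of an edge $j$ and one of its end nodes $k$. Let $a_{ij}(q)$ be the flow from cell $j$ into cell $i$. Thus, for an edge $j$ with tail $k$ and head $l$,
$$a_{jk}=a_{lj}=\max\{q_{\mathrm E,j},0\},\qquad a_{kj}=a_{jl}=\max\{-q_{\mathrm E,j},0\},$$
and all other entries vanish. Define $A(q)$ and the constant matrix $W$ by
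$$(A(q)T)_i=\sum_j a_{ij}(T_j-T_i),\qquad (Wq)_i=\sum_j(a_{ij}-a_{ji}).$$
With $V$ and $T$ the volumes and temperatures of the cells, the model is
$$
\begin{aligned}
J\dot q&=-f(q)+w,\qquad f(q)=F\,\mathrm{col}\big(K_j|q_{\mathrm E,j}|q_{\mathrm E,j}\big),\\
\dot V&=Wq,\\
\mathrm{diag}(V)\dot T&=A(q)T+BP+p.
\end{aligned}\tag{1}
$$
The input $u=(w,P)$ consists of pump pressures and heat powers. The columns of $B$ are the indicators of one or more distinct edges, called *heat ports*. The constant vector $p$ collects fixed loads on the other edges.

**Assumption 1.** (i) $J=J^\top>0$ and $K_j\ge0$, with $K_j>0$ on the chords. (ii) Edges have positive volume and junctions have non-negative volume. (iii) The two layers of each tank have positive volumes with a fixed sum. (iv) Every edge lies on a loop of $\mathcal G$.

This assumption holds throughout. We call $V$ *admissible* if it has the given edge and junction volumes and satisfies (iii). The total volume $\nu=\mathbf 1^\top V$ is constant.

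The state $x$ consists of $q$, $V$ and the temperatures of the cells of positive volume, and is absolutely continuous along solutions. At a junction of zero volume the temperature equation is algebraic. Such temperatures and the inputs are taken measurable and locally bounded.

**Remark 1.** (i) Positive junction volumes give the full model of [1]. Contracting valves and pumps and taking zero junction volumes gives the reduced model of [1, Corollary 1]. Constant booster pressures are absorbed in $w$.

(ii) In [1] the heat ports are the producers. Declaring the consumers to be ports as well allows time-varying demands. Tanks may be placed anywhere.

(iii) Assumption 1(iv) only excludes edges that cannot carry a stationary flow.

We fix an equilibrium, that is, an admissible $\bar V$ and vectors satisfying
$$\bar w=f(\bar q),\qquad W\bar q=0,\qquad A(\bar q)\bar T+B\bar P+p=0.$$
It is *circulating* if $\bar q_{\mathrm E,j}\ne0$ for every edge $j$. A tank is *stratified* if its layers have different equilibrium temperatures. Set
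$$d=W^\top\bar T,\qquad \sigma(V)=\bar T^\top(V-\bar V)/\nu .$$
Sending water along a path between the layers $h,l$ of a tank shows that the range of $W$ is spanned by the vectors $\mathbf 1_{\{h\}}-\mathbf 1_{\{l\}}$. Hence $d=0$ if and only if no tank is stratified.

**Definition 1.** System (1) is *shifted passive with output $y$* if there is a function $\mathcal H(x)\ge0$ such that
$$\mathcal H(x(t_2))-\mathcal H(x(t_1))\le\int_{t_1}^{t_2}y^\top\tilde u\,\mathrm dt,\qquad t_1\le t_2,$$
along every solution. It is so *on the $\Delta$-band* if this holds along every solution with $\|\tilde T\|_\infty\le\Delta$. No regularity of $\mathcal H$ is required.

## 3 Passivity Properties

### 3.1 Dissipation by Friction and Mixing

We begin with facts that hold at any equilibrium. Sums over $(j,k)$ run over the links. Define
$$D_q(\psi)=\tfrac12\sum_{i,j}a_{ij}(\psi_i-\psi_j)^2=\tfrac12\sum_{(j,k)}|q_{\mathrm E,j}|(\psi_j-\psi_k)^2 .$$
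The definitions give
$$A(q)\mathbf 1=0,\qquad \mathbf 1^\top A(q)=-(Wq)^\top,\qquad \psi^\top A(q)\psi=-D_q(\psi)\ \text{ if }Wq=0,\tag{2}$$
and
$$\|(A(q)-A(q'))T\|_1\le\sum_{(j,k)}|q_{\mathrm E,j}-q'_{\mathrm E,j}|\,|T_j-T_k|.\tag{3}$$

A *$q$-component* is a maximal set of cells connected by links with nonzero flow. If such a set $C$ has more than one cell, the Cauchy–Schwarz inequality along a simple path yields the usual resistance bound
$$\mathrm{osc}_C(\psi)^2\le 2R_C(q)D_q(\psi),\qquad R_C(q)=\sum_{j\in\mathcal E\cap C}\frac{2}{|q_{\mathrm E,j}|}.\tag{4}$$

As in [1], the function $\mathcal H_{\mathrm f}=\frac12\tilde q^\top J\tilde q$ satisfies
$$\dot{\mathcal H}_{\mathrm f}=\tilde q^\top\tilde w-\Pi,\qquad \Pi=\tilde q^\top\big(f(q)-f(\bar q)\big).\tag{5}$$
Finally, with $g=(A(q)-A(\bar q))\bar T$, we have
$$\mathrm{diag}(V)\dot{\tilde T}=A(q)\tilde T+g+B\tilde P,\qquad \mathbf 1^\top g=-d^\top\tilde q.\tag{6}$$
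The coupling term $g$ is the one that time-scale separation discards.

The first lemma is a version, with varying volumes, of the classical convex entropy inequality for Markov chains.

**Lemma 1.** Let $\dot V=Wq$ and $\mathrm{diag}(V)\dot e=A(q)e+r$. For $\Delta\in(0,\infty]$ and $\psi=\mathrm{sat}_\Delta(e)$,
$$\frac{\mathrm d}{\mathrm dt}\sum_iV_i\phi_\Delta(e_i)\le-D_q(\psi)+\psi^\top r .$$

**Proof.** Write $\phi=\phi_\Delta$. The derivative equals
$$\psi^\top r-\sum_{i,j}a_{ij}\big[\phi(e_j)-\phi(e_i)-\phi'(e_i)(e_j-e_i)\big].$$
Since $0\le\phi''\le1$ almost everywhere, the bracket is
$$\int_{e_i}^{e_j}(\phi'(\tau)-\psi_i)\,\mathrm d\tau\ \ge\int_{e_i}^{e_j}(\phi'(\tau)-\psi_i)\phi''(\tau)\,\mathrm d\tau=\tfrac12(\psi_j-\psi_i)^2.\qquad\blacksquare$$

At a circulating equilibrium, the largest relative flow deviation
$$\varrho=\max_j|\tilde q_{\mathrm E,j}|/|\bar q_{\mathrm E,j}|$$
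is a norm of $\tilde q$. We introduce the constants
$$R=\sum_{j\in\mathcal E}\frac2{|\bar q_{\mathrm E,j}|},\qquad \Lambda=\sum_{(j,k)}|\bar q_{\mathrm E,j}||\bar T_j-\bar T_k|,\qquad \mu=\min_{\varrho=1}\ \tfrac12\sum_{j\in\mathcal E}K_j|\bar q_{\mathrm E,j}|\tilde q_{\mathrm E,j}^2 .$$
Note that $\mu>0$ because $K_j>0$ on the chords.

**Lemma 2.** At a circulating equilibrium, the following hold for every $q$.

(I) $\Pi\ge\mu\varrho^2$ and $\|g\|_1\le\Lambda\varrho$.

(II) If $\gamma\ge0$ and $\|\psi\|_\infty\le\Delta<\infty$, then
$$\gamma\varrho\,\mathrm{osc}(\psi)\le\tfrac12D_q(\psi)+\gamma\max\{2R\gamma,4\Delta\}\,\varrho^2 .$$

**Proof.** Considering equal and opposite signs separately, one obtains
$$(|a|a-|b|b)(a-b)\ge\tfrac12(|a|+|b|)(a-b)^2 .$$
Summing over the edges with weights $K_j$ gives the bound on $\Pi$. The bound on $g$ follows from (3).

For (II), suppose first that $\varrho\le\frac12$. Then $|q_{\mathrm E,j}|\ge\frac12|\bar q_{\mathrm E,j}|$ for all $j$, so (4) gives $\mathrm{osc}(\psi)^2\le4RD_q(\psi)$. Hence
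$$\gamma\varrho\,\mathrm{osc}(\psi)\le\frac{\mathrm{osc}(\psi)^2}{8R}+2R\gamma^2\varrho^2\le\tfrac12D_q(\psi)+2R\gamma^2\varrho^2 .$$
If $\varrho>\frac12$, then $\gamma\varrho\,\mathrm{osc}(\psi)\le2\Delta\gamma\varrho\le4\Delta\gamma\varrho^2$. $\blacksquare$

### 3.2 Passivity with a Correction at the Heat Ports

Mixing dissipates only temperature differences, so it cannot offset a forcing term whose entries have a nonzero sum. By (6), $g$ is in general such a term when the tank volumes change. Shifting all temperatures by $\sigma(V)$ removes this sum. This leads to our main result.

**Theorem 1.** Let the equilibrium be circulating, let $0<\Delta<\infty$, and let $\kappa>0$ satisfy
$$\kappa\ge\kappa^\star:=\frac{\Lambda}{\mu}\max\{2R\Lambda,\,4\Delta\}.$$
Then the coupled system (1) is shifted passive with output and storage function
$$y=\begin{bmatrix}\kappa\tilde q\\ B^\top\mathrm{sat}_\Delta\big(\tilde T+\sigma(V)\mathbf 1\big)\end{bmatrix},\qquad \mathcal H=\kappa\mathcal H_{\mathrm f}+\sum_iV_i\,\phi_\Delta\big(\tilde T_i+\sigma(V)\big).$$
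More precisely, with $\psi=\mathrm{sat}_\Delta(\tilde T+\sigma\mathbf 1)$, every solution satisfies
$$\dot{\mathcal H}\le y^\top\tilde u-\tfrac12D_q(\psi)-(\kappa-\kappa^\star)\Pi.\tag{7}$$

**Proof.** Let $e=\tilde T+\sigma\mathbf 1$. Since $\nu\dot\sigma=d^\top\tilde q=-\mathbf 1^\top g$, equations (2) and (6) give
$$\mathrm{diag}(V)\dot e=A(q)e+r+B\tilde P,\qquad r=g-(\mathbf 1^\top g)V/\nu .$$
The number $V^\top\psi/\nu$ is a convex combination of the entries of $\psi$. Therefore, by Lemma 2,
$$\psi^\top r=\sum_ig_i\Big(\psi_i-\frac{V^\top\psi}{\nu}\Big)\le\Lambda\varrho\,\mathrm{osc}(\psi)\le\tfrac12D_q(\psi)+\kappa^\star\Pi .$$
Lemma 1 now yields
$$\frac{\mathrm d}{\mathrm dt}\sum_iV_i\phi_\Delta(e_i)\le\psi^\top B\tilde P-\tfrac12D_q(\psi)+\kappa^\star\Pi .$$
Adding $\kappa$ times (5) proves (7). Clearly $\mathcal H\ge0$. $\blacksquare$

**Remark 2.** (i) Only the equilibrium is required to be circulating. Along solutions the flows may be arbitrarily large, vanish or change sign.

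(ii) Take $q\equiv\bar q$, $V\equiv\bar V$, and $\Delta$ larger than the temperature deviations on the time interval considered. Then $\mathcal H$ is the shifted ectropy and the thermal output is $B^\top\tilde T$. Thus Theorem 1 contains [1, Theorem 4] at circulating equilibria.

(iii) Energy conservation provides a trivial passive output, namely $(V^\top T-\bar V^\top\bar T)\mathbf 1$ at the heat ports, but it involves every temperature of the network. In Theorem 1 each heat port uses its own temperature and one scalar computed from the tank volumes. An application to control is given in Appendix B.

### 3.3 Passivity with a Correction at the Pumps

Water is assumed to be liquid in [1], so bounded temperature bands are of particular interest. On such a band the thermal output of [1] can be left unchanged.

At a circulating equilibrium, let
$$Q=\nabla f(\bar q)=2F\,\mathrm{diag}(K_j|\bar q_{\mathrm E,j}|)F^\top>0 .$$
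We consider outputs
$$y=\begin{bmatrix}\kappa\tilde q+L\tilde T\\ B^\top\tilde T\end{bmatrix},\tag{8}$$
where $\kappa>0$ and $L$ is a constant matrix whose nonzero columns correspond to edges that are not heat ports.

**Theorem 2.** Let the equilibrium be circulating and let
$$QL\mathbf 1=-d.\tag{9}$$
Then there is $\kappa_0>0$ such that, for all $0<\Delta<\infty$ and $\kappa\ge\kappa_0(1+\Delta)$, system (1) is shifted passive on the $\Delta$-band with output (8) and storage function
$$\mathcal H=\kappa\mathcal H_{\mathrm f}+\tfrac12\tilde T^\top\mathrm{diag}(V)\tilde T+\tilde q^\top JL\tilde T .$$

**Proof.** The last term involves only edges, whose volumes are positive constants. Hence $\mathcal H\ge0$ for large $\kappa$, by Young's inequality.

Let $\tilde f=f(q)-f(\bar q)$ and $\omega=\mathrm{osc}(\tilde T)\le2\Delta$. From (5), (6) and Lemma 1 without saturation,
$$\dot{\mathcal H}\le y^\top\tilde u-\kappa\Pi-D_q(\tilde T)+X_1+X_2+X_3,$$
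where
$$X_1=\tilde T^\top(g-L^\top Q\tilde q),\qquad X_2=-(L\tilde T)^\top(\tilde f-Q\tilde q),\qquad X_3=\tilde q^\top JL\dot T .$$
Below, $M$ denotes constants independent of $\Delta$, $\kappa$ and the solution.

By (6) and (9), the entries of $g-L^\top Q\tilde q$ sum to zero. Its norm is at most $M\varrho$, so $X_1\le M\omega\varrho$.

The derivative of $a\mapsto|a|a$ is globally Lipschitz. Thus $\|\tilde f-Q\tilde q\|\le M\varrho^2$ and $X_2\le M\Delta\varrho^2$.

For an edge $j$ that is not a heat port, (6) gives
$$V_j|\dot T_j|\le|\bar q_{\mathrm E,j}|(1+\varrho)\omega+\Lambda\varrho .$$
Hence $X_3\le M\omega\varrho+M(1+\Delta)\varrho^2$.

Lemma 2, applied with $\psi=\tilde T$, now gives
$$X_1+X_2+X_3\le\tfrac12D_q(\tilde T)+M(1+\Delta)\Pi,$$
which proves the claim. $\blacksquare$

**Remark 3.** (i) Condition (9) prescribes only the row sums of $L$. Each pump may therefore use a single temperature, taken at a nearby edge that is not a heat port. The output (8) is then decentralized, although its coefficients depend on the equilibrium of the whole network.

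(ii) Theorem 2 persists if ambient losses $-\lambda_j(T_j-T_{\mathrm{amb}})$, with $\lambda_j\ge0$, are added on the edges. The new terms in $\dot{\mathcal H}$ are $-\sum_j\lambda_j\big(\tilde T_j^2+\tilde T_j(L^\top J\tilde q)_j/V_j\big)$, which is at most $M\varrho^2$. The converses below concern only the lossless model (1).

## 4 Necessity of the Conditions

We test passivity on slow cycles in which the tanks are charged, the whole network is heated, the tanks are discharged and the network is cooled.

Fix $\delta>0$. Let $(\alpha,c)$ be a smooth $1$-periodic curve that starts at the origin and runs once per period around the boundary of $[0,1]\times[0,\delta]$, with zero velocity at the corners. Either orientation is allowed. In what follows, $\alpha$, $c$ and their derivatives are evaluated at $\varepsilon t$.

**Lemma 3.** Let $(\hat q,\bar V,\hat T)$ be an equilibrium with heat input $\bar P$. Let $C$ be a $\hat q$-component with more than one cell that contains a heat port $i$. Let $z$ be such that $F^\top z$ is supported in $C$ and $\bar V+Wz$ is admissible. Put
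$$\nu_C=\mathbf 1_C^\top\bar V,\qquad \hat\sigma=\hat T^\top Wz/\nu_C,\qquad \hat R=R_C(\hat q).$$
If $\varepsilon>0$ and $\varepsilon\hat R\|\alpha'\|_\infty\|F^\top z\|_\infty\le1$, then (1) has a solution on $[0,\infty)$ with
$$q=\hat q+\varepsilon\alpha'z,\qquad V=\bar V+\alpha Wz,\qquad B\tilde P=\varepsilon\nu_Cc'\,\mathbf 1_{\{i\}},$$
such that, for all $t\ge0$ and all cells $j\in C$ of positive volume,
$$|T_j-\hat T_j-c+\hat\sigma\alpha|\le M\hat R\varepsilon.\tag{10}$$
The constant $M$ is independent of $\varepsilon$, and depends on $(\hat q,\hat T)$ only through an upper bound on $\|\hat T\|_\infty$.

**Proof.** See Appendix A. $\blacksquare$

### 4.1 Converse of Theorem 1

**Assumption 2.** Some $\bar q$-component $\bar C$ contains both layers of a stratified tank and a heat port $i$ with $\bar P_i\ne0$.

In the configuration of [1], this holds whenever one producer is running and its tank is stratified.

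**Theorem 3.** Let Assumption 2 hold. Let $\kappa>0$, let $\Delta\in(0,\infty]$, and let $s$ be a continuous function of the admissible volumes with $s(\bar V)=0$. Suppose that (1) is shifted passive, for some storage function, with output
$$y=\begin{bmatrix}\kappa\tilde q\\ B^\top\mathrm{sat}_\Delta\big(\tilde T+s(V)\mathbf 1\big)\end{bmatrix}.$$
Then:

(I) the equilibrium is circulating;

(II) $s=\sigma$;

(III) $\Delta<\infty$ and $\kappa\ge\Delta\|\bar P\|_1/\big(\bar q^\top f(\bar q)\big)$.

**Proof.** Let $V^1$ be admissible and differ from $\bar V$ only at tanks with both layers in $\bar C$. By sending water along paths in $\bar C$, we find $z$ with $F^\top z$ supported in $\bar C$ and $Wz=V^1-\bar V$.

*Step 1: the supply over one cycle.* Consider a solution from Lemma 3 with $C\supseteq\bar C$ and $\hat T_i=\bar T_i$, where $\hat q$ and $\hat T$ range over bounded sets. Since $q$ is periodic, (5) shows that the hydraulic supply over each period is
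$$\kappa\int\Pi\,\mathrm dt=O\big((\|\hat q-\bar q\|+\varepsilon)^2/\varepsilon\big).$$
The heat input differs from $\bar P$ only while $\alpha\in\{0,1\}$. By (10), the thermal supply over each period is therefore
$$\pm\nu_C\Phi\big(s(V^1)-\hat\sigma\big)+O(\hat R\varepsilon),\qquad \Phi(b)=\int_0^\delta\big[\mathrm{sat}_\Delta(\tau+b)-\mathrm{sat}_\Delta(\tau)\big]\mathrm d\tau,$$
with the sign determined by the orientation. The function $\Phi$ is continuous and vanishes only at $b=0$.

These estimates are uniform over the periods. Passivity bounds the accumulated supply from below by $-\mathcal H(x(0))$. Choosing the orientation that makes the leading term non-positive, we conclude that
$$\big|\Phi\big(s(V^1)-\hat\sigma\big)\big|=O\Big(\hat R\varepsilon+\frac{(\|\hat q-\bar q\|+\varepsilon)^2}{\varepsilon}\Big).\tag{11}$$

*Step 2: cycles confined to $\bar C$.* Take $(\hat q,\hat T)=(\bar q,\bar T)$ and let $\varepsilon\to0$ in (11). This gives
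$$s(V^1)=\bar T^\top(V^1-\bar V)/\nu_{\bar C}.\tag{12}$$

*Step 3: cycles involving every cell.* By Assumption 1(iv), a generic combination $z_0$ of loop flows of $\mathcal G$ satisfies $Wz_0=0$ and $(F^\top z_0)_j\ne0$ for all $j$. Let $\hat q=\bar q+\eta z_0$ with $\eta>0$ small. Then all cells form one $\hat q$-component, and $\hat R=O(1/\eta)$.

By (2) and (4), the kernel of $A(\hat q)$ is spanned by $\mathbf 1$ and its range is $\mathbf 1^\perp$. The vector $\hat g=(A(\hat q)-A(\bar q))\bar T$ lies in $\mathbf 1^\perp$, and $\|\hat g\|_1=O(\eta)$ by (3). Let $\xi$ solve $A(\hat q)\xi=-\hat g$ with $\xi_i=0$. Then $\hat T=\bar T+\xi$ is an equilibrium temperature for $\hat q$ and $\bar P$, and
$$D_{\hat q}(\xi)=\xi^\top\hat g\le O(\eta)\,\mathrm{osc}(\xi).$$
Together with (4), this gives $\mathrm{osc}(\xi)=O(1)$ and hence $D_{\hat q}(\xi)=O(\eta)$. In particular, $\hat T$ stays bounded. The flows in $\bar C$ stay away from zero, so $\xi=O(\sqrt\eta)$ on $\bar C$. Since $Wz$ is supported in $\bar C$, it follows that $\hat\sigma\to\sigma(V^1)$ as $\eta\to0$.

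Now take $\varepsilon=\eta^{3/2}$. Lemma 3 applies for small $\eta$, and the right-hand side of (11) is $O(\sqrt\eta)$. Therefore
$$s(V^1)=\bar T^\top(V^1-\bar V)/\nu.\tag{13}$$

*Step 4: claims (I) and (II).* Choose $V^1\neq\bar V$ differing from $\bar V$ only at the stratified tank of Assumption 2. Then $\bar T^\top(V^1-\bar V)\ne0$, so (12) and (13) force $\nu_{\bar C}=\nu$. Edges have positive volume, so all of them belong to $\bar C$ and carry flow. This proves (I). All cells then belong to $\bar C$, so (13) holds for every admissible $V^1$, which is (II).

*Step 5: claim (III).* Take $q\equiv0$, $w\equiv0$, $V\equiv\bar V$ and $P\equiv0$. The port temperatures are then constant. Choose $\tilde T_j=\Delta'\,\mathrm{sign}(\bar P_j)$ at each port $j$, where $0<\Delta'\le\Delta$ is finite. The supply rate is the constant $\kappa\bar q^\top f(\bar q)-\Delta'\|\bar P\|_1$, and it must be non-negative. Since $\bar P\ne0$, claim (III) follows. $\blacksquare$

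**Remark 4.** Under Assumption 2, Theorems 1 and 3 characterize this class of outputs. A suitable weight $\kappa$ exists if and only if the equilibrium is circulating, $s=\sigma$ and $\Delta<\infty$. The infimum of the suitable weights is of exact order $\Delta$ as $\Delta\to\infty$.

### 4.2 Converse of Theorem 2

**Theorem 4.** Let the equilibrium be circulating. Suppose that, for some $\kappa$ and some $\mathcal H\ge0$, the dissipation inequality with output (8) holds along all solutions that stay, together with their inputs, in some neighborhood of the equilibrium. Then (9) holds.

**Proof.** Apply Lemma 3 with $(\hat q,\hat T)=(\bar q,\bar T)$, any heat port and any small $z$. Then $C$ contains all cells, $\nu\hat\sigma=d^\top z$, and
$$\tilde T=(c-\hat\sigma\alpha)\mathbf 1+O(\varepsilon),\qquad \tilde w=\varepsilon\alpha'Qz+O(\varepsilon^2).$$
The first estimate extends to junctions of zero volume, because their temperatures are flow-weighted means of edge temperatures. For small $z$, $\delta$ and $\varepsilon$, the solution stays in the given neighborhood.

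By (5), the term $\kappa\tilde q^\top\tilde w$ contributes $O(\varepsilon)$ per period. The supply over each period is thus
$$\oint(c-\hat\sigma\alpha)\big[(QL\mathbf 1)^\top z\,\mathrm d\alpha+\nu\,\mathrm dc\big]+O(\varepsilon)=\pm\delta\,(QL\mathbf 1+d)^\top z+O(\varepsilon),$$
where we used $\oint c\,\mathrm d\alpha=-\oint\alpha\,\mathrm dc=\pm\delta$. If (9) fails, we can choose $z$, the orientation and $\varepsilon$ so that this is below a negative constant in every period. This contradicts $\mathcal H\ge0$. $\blacksquare$

Taking $L=0$ in Theorems 2 and 4 settles the case of the original outputs.

**Corollary 1.** Let the equilibrium be circulating and $0<\Delta<\infty$. System (1) is shifted passive on the $\Delta$-band with output $(\kappa\tilde q,\,B^\top\tilde T)$ for some $\kappa>0$ if and only if no tank is stratified.

## 5 Conclusions

At circulating equilibria, the DH model of [1] is shifted passive without time-scale separation, once its outputs are weighted and corrected for the heat stored in the tanks. A correction at the heat ports, combined with saturation, gives a global result. A correction at the pumps gives decentralized outputs on any bounded temperature band. With a stratified tank, some correction is unavoidable in the lossless model. Questions left open include the exact value of the least weight and the extension to pipes described by transport equations.

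## Appendix A. Proof of Lemma 3

The prescribed flow is produced by $w=J\dot q+f(q)$, and $V$ is admissible by convexity. For every edge $j\in C$,
$$|q_{\mathrm E,j}-\hat q_{\mathrm E,j}|\le1/\hat R\le\tfrac12|\hat q_{\mathrm E,j}|,$$
while the other flows are unchanged. Hence $C$ is a $q$-component at all times, and $R_C(q)\le2\hat R$.

Set $T=\hat T$ outside $C$. Each junction of zero volume in $C$ has positive inflow, so its temperature is a flow-weighted mean of edge temperatures. Eliminating these leaves a linear differential equation with continuous coefficients. We take its global solution starting at $\hat T$.

The vector $e=T-\hat T-(c-\hat\sigma\alpha)\mathbf 1_C$ satisfies $e(0)=0$ and $\mathrm{diag}(V)\dot e=A(q)e+r$, where
$$r=(A(q)-A(\hat q))\hat T+\varepsilon\nu_Cc'\mathbf 1_{\{i\}}-\varepsilon(c'-\hat\sigma\alpha')\,\mathrm{diag}(V)\mathbf 1_C .$$
Both $e$ and $r$ are supported in $C$. By (2) and $\mathbf 1_C^\top V=\nu_C$,
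$$\mathbf 1^\top r=-\varepsilon\alpha'\hat T^\top Wz+\varepsilon\nu_C\hat\sigma\alpha'=0 .$$
By (3), $\|r\|_1\le M_0\varepsilon$, where $M_0$ has the dependence stated for $M$.

It follows from (2) that $\frac{\mathrm d}{\mathrm dt}(V^\top e)=\mathbf 1^\top r=0$, so $V^\top e\equiv0$. Let $\omega=\mathrm{osc}_C(e)$ and $N=\frac12\sum_jV_je_j^2$. Then $|e_j|\le\omega$ on $C$, and so $N\le\frac12\nu\omega^2$. Lemma 1 and (4) give
$$\dot N\le-\frac{\omega^2}{4\hat R}+M_0\varepsilon\omega\le-\frac{\omega^2}{8\hat R}+2\hat RM_0^2\varepsilon^2\le-\frac{N}{4\hat R\nu}+2\hat RM_0^2\varepsilon^2 .$$
Since $N(0)=0$, we obtain $N\le8\nu(M_0\hat R\varepsilon)^2$ for all $t\ge0$. The positive volumes are bounded away from zero on the segment from $\bar V$ to $\bar V+Wz$, and (10) follows. $\blacksquare$

## Appendix B. A Consequence of Theorem 1 for Control Design

Joint passivity permits feedback from temperatures to pumps, which destroys the cascade structure of (1). Define
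$$U(V)=\sum_k\big(V_k-\bar V_k-\bar V_k\ln(V_k/\bar V_k)\big),$$
where $k$ runs over the tank layers.

**Corollary 2.** In the setting of Theorem 1, suppose that all junctions have positive volume and that the inputs are unconstrained. For any matrix $\Gamma$ with $\Gamma+\Gamma^\top>0$, the feedback
$$u=\bar u-\Gamma y-\begin{bmatrix}W^\top\nabla U(V)\\0\end{bmatrix}$$
makes the equilibrium asymptotically stable. Every solution with admissible initial volumes keeps admissible volumes and converges to it.

**Proof.** The closed loop is locally Lipschitz. The function $\mathcal H+\kappa U$ vanishes only at the equilibrium, and its sublevel sets are compact subsets of the state space. Since $\dot U=\tilde q^\top W^\top\nabla U$, inequality (7) gives
$$\frac{\mathrm d}{\mathrm dt}(\mathcal H+\kappa U)\le-y^\top\Gamma y-\tfrac12D_q(\psi).$$
On an invariant set where the right-hand side vanishes, $q=\bar q$. By (4) all entries of $\psi$ are then equal, and $B^\top\psi=0$ gives $\psi=0$. The flow equation yields $W^\top\nabla U=0$, that is, $\bar V_h/V_h=\bar V_l/V_l$ for the layers $h,l$ of each tank. Their sum being fixed, $V=\bar V$, and hence $T=\bar T$. LaSalle's invariance principle completes the proof. $\blacksquare$
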